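# A Short Convergence Proof for Adaptive Optimizers under Floating-point Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large models are now trained with weights, gradients and optimizer states held in few bits. Tang, Li and Zou proved that Adam keeps its $\tilde O(T^{-1/4})$ rate on smooth non-convex problems when all of these carry small relative errors. Their proof uses thirteen lemmas. We derive the same bound, with the same hypotheses and explicit constants, from two short scalar lemmas. One shows that quantized Adam is heavy-ball momentum on normalized gradients, up to a small remainder. The other removes the correlation between gradient and step size by factoring a quadratic. The argument also gives the rate with about half as many mantissa bits. Finally, we give a short proof of the companion bound for Muon and identify a condition that its rate statement needs.

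## 1 Introduction

Low-precision formats save memory and bandwidth when training large language models. They are applied to weights and gradients, and increasingly to the states of optimizers such as Adam (Kingma and Ba, 2015) and Muon (Jordan et al., 2024). Rounded states are the hardest to analyze, because each error feeds into every later step.

Tang, Li and Zou (2025) gave convergence guarantees that cover all these roundings and assume only a bound on relative error. For Adam, they compare the stored moments with unrounded copies and apply the method of Défossez et al. (2022) to the copies. That method expands the momentum into past gradients. It builds a surrogate second moment for each lag, controls each replacement by two applications of Young's inequality, and then evaluates double and triple sums.

**This paper.** We replace that argument with two one-step facts. Fix a coordinate. Let $u_t=m_t/\sqrt{\epsilon+v_t}$ be Adam's direction and $x_t=g_t/\sqrt{\epsilon+v_t}$ the normalized gradient. The first fact is the identity

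$$u_t=\lambda_t\sqrt{1-x_t^2}\;u_{t-1}+x_t,\qquad \lambda_t\approx\beta_1 .$$

The rounding errors of both states are absorbed into the multiplier $\lambda_t$. Since $\sum_t x_t^2$ is small, $u_t-\beta_1u_{t-1}$ is essentially $x_t$.

The second fact is the inequality

$$h^2-Shy\le (h-cy)\bigl(h-(S-c)y\bigr)\qquad(0\le c\le S).$$

Take $h$ to be the true partial derivative, $y$ the conditional mean of $x_t$, and $c$ Adam's denominator just before $g_t$ arrives. Then $h-cy$ is small, so $hy$ is at least $h^2/S$ up to a small error.

Our contributions are as follows.

- We prove the Adam theorem of Tang et al. over its whole parameter range (Theorem 4.5). The proof needs no unrounded copy of the optimizer, no conditional-expectation surrogate for $v_t$, and no expansion over lags. It quotes no optimization result beyond the descent inequality for smooth functions.
- The same estimates give the rate when each permitted rounding error is replaced by its square root (Corollary A.3).
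- We prove their Muon bound from a single error recursion (Theorem 4.6). We prove its rate under an explicit condition on $q_M/(1-\beta)$, and show that some such condition is needed.

**Notations.** Parameters are $d_1\times d_2$ matrices, with $d=d_1d_2$ and $r=\min\{d_1,d_2\}$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Arithmetic in Adam is entrywise, and $i$ indexes entries. The rounded value of $z$ is $z^Q$ or $\mathcal Q(z)$. The symbol $\tilde O$ hides logarithms.

## 2 Related Work

**Adaptive Optimization.** The surrogate method comes from Ward et al. (2020) and was extended to Adam by Zou et al. (2019) and Défossez et al. (2022). With no rounding, Theorem 4.5 is essentially Theorem 4 of Défossez et al., so our argument shortens that proof too. We borrow their logarithmic bound on $\sum_t x_t^2$ and reprove it. From Zou et al. we borrow the idea of a one-step recursion for the expected inner product of gradient and update. Wang et al. (2023) simplified the analysis of AdaGrad by comparing with the previous denominator and telescoping. Their constants are polynomial in the inverse of the initial accumulator, whereas Theorem 4.5 without rounding depends on $1/\epsilon$ only logarithmically. We also compare with the previous denominator, but the factorization lets us avoid dividing by it. We have not seen this factorization used for the purpose before.

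**Low-bit Training.** Methods for compressing optimizer states include those of Dettmers et al. (2022) and Li et al. (2026). Prabhu et al. (2026) store the direction $u_t$ itself, using a recurrence that is a form of our first identity without rounding. Applying momentum to normalized gradients is the design of LaProp (Ziyin et al., 2020). We use these viewpoints only for analysis.

**Quantization Convergence.** Adam has been analyzed with error feedback (Chen et al., 2021) and with stochastic rounding (Ozkara et al., 2025). The model and the two main bounds below are due to Tang et al. (2025), and we know of no other proof of them. Our Muon argument follows the momentum-error analysis of Cutkosky and Mehta (2020), which Li and Hong (2025) and Shen et al. (2025) carried over to Muon.

## 3 Preliminaries and Problem Setup

### 3.1 Preliminaries

Barring underflow and overflow, rounding to $M$ mantissa bits causes a relative error of order $2^{-M}$. This is the only property of rounding that we use.

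**Assumption 3.1 (Quantization Error).** Every rounded entry satisfies $|z^Q-z|\le q|z|$. Here $q$ is $q_W$ for weights, $q_G$ for gradients, $q_M$ for first moments and $q_V$ for second moments.

### 3.2 Problem Setup

We minimize $F(w)=\mathbb E_\xi f(w;\xi)$, where $\Delta:=F(w_0)-\inf F<\infty$. Steps are numbered $t=1,\dots,T$, as in the Adam proof of Tang et al. Step $t$ draws $B$ fresh independent samples and forms

$$g_t=\frac1B\sum_{j=1}^B\mathcal Q\bigl(\nabla f(w_{t-1}^Q;\xi_{t,j})\bigr).$$

Write $h_t=\nabla F(w_{t-1})$. Let $\mathbb E_t$ denote expectation given everything before this batch, including the rounded weights and states from step $t-1$.

**Optimizers.** Quantized Adam has $0\le\beta_1<\beta_2<1$ and $\epsilon>0$. It starts from $m_0=v_0=0$ and iterates

$$m_t=\beta_1m_{t-1}^Q+g_t,\qquad v_t=\beta_2v_{t-1}^Q+g_t^2,\qquad w_t=w_{t-1}-\eta_t\frac{m_t}{\sqrt{\epsilon+v_t}},$$

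where $\eta_t=(1-\beta_1)\Omega_t\eta$ and $\Omega_t^2=\sum_{j=0}^{t-1}\beta_2^j$.

Quantized Muon has $0\le\beta<1$ and iterates

$$m_1=g_1,\qquad m_t=\beta m_{t-1}^Q+(1-\beta)g_t\quad(t\ge2),\qquad w_t=w_{t-1}-\eta\,o_t .$$

Here $o_t$ is the polar factor of $m_t$, obtained by replacing the singular values in its reduced SVD by ones.

## 4 Main Results

The assumptions are those of Tang et al.

**Assumption 4.1 (Unbiased Stochastic Gradient).** $\mathbb E_\xi\nabla f(w;\xi)=\nabla F(w)$ for all $w$.

**Assumption 4.2 (Stochastic Gradient Bounds).** For Adam, every entry of $\nabla f(w;\xi)$ is almost surely at most $R-\sqrt\epsilon$ in absolute value, where $R>\sqrt\epsilon$. For Muon, $\mathbb E_\xi\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 4.3 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 4.4 (Bounded Initialization).** $\|w_0\|\le D$ and $\|\nabla F(w_0)\|\le G$.

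### 4.1 Theoretical results of Adam

We use the abbreviations

$$\alpha=1-\beta_1,\quad a=\beta_1(1+q_M),\quad b=\beta_2(1-q_V),\quad \rho=\frac a{\sqrt b},\quad U=\frac1{\sqrt{1-\rho^2}},\quad \Omega=\frac1{\sqrt{1-\beta_2}},$$

$$\bar R=(1+q_G)R,\qquad \Lambda=\ln\Bigl(1+\frac{\bar R^2}{\epsilon(1-b)}\Bigr)-T\ln b,\qquad \nu=\frac1T\sum_{t=1}^T\bigl(1-(1-q_V)^t\bigr).$$

**Theorem 4.5 (Convergence of Quantized Adam; Tang et al.).** Let Assumptions 3.1 and 4.1–4.4 hold, with $a<b$ and $T\ge2\beta_1/\alpha$. Draw $\tau\in\{0,\dots,T-1\}$ independently of the run, with $\mathbb P(\tau=j)\propto1-\beta_1^{T-j}$. Then

$$\mathbb E\|\nabla F(w_\tau)\|^2\le\frac{4\bar R\Delta}{\eta T}+\frac{C\Lambda}T+Q_M+Q_V+\frac R{\sqrt\epsilon}\,Q_{GW},\tag{1}$$

where

$$\begin{aligned}
C&=\frac{24d\bar R^2\Omega\sqrt\alpha}{(1-\beta_1/\beta_2)^{3/2}}+\frac{2d\eta L\bar R\Omega^2\alpha^2+4d\eta^2L^2\Omega^3\alpha\beta_1}{(1-a)(1-a/b)},\\
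Q_M&=4d\bar RR\,\Omega\alpha\,U^3\sqrt{1+\rho^2}\;\frac{\beta_1q_M}{\sqrt b},\qquad\quad
Q_V=\frac{4d\bar RR\,\Omega\alpha\,\nu}{\sqrt{1-\beta_1^2/b}},\\
Q_{GW}&=4d\bar R\Omega\Bigl(q_GR+Lq_WD+\tfrac12Lq_W\,\alpha\eta\Omega\,TU\sqrt d\Bigr).
\end{aligned}$$

In particular, fix $\beta_1$ and take $\eta=\Theta(T^{-1/2})$, $1-\beta_2=\Theta(1/T)$, $q_G,q_M=O(1/T)$ and $q_W,q_V=O(1/T^2)$. Then $Q_M+Q_V=O(T^{-1/2})$ and $\mathbb E\|\nabla F(w_\tau)\|=\tilde O(T^{-1/4})$.

The constant $C$ is theirs, and $Q_M+Q_V$ is their $\tilde Q(T)/T$. Their further hypothesis $a^2<b$ follows from $a<b<1$. Inequality (1) is exactly the bound derived in their Appendix A. Their main text prints a second factor $\eta$ in the last term of $Q_{GW}$. That is a misprint, since the statement is false with it (Appendix C.1).

### 4.2 Theoretical results of Muon

**Theorem 4.6 (Convergence of Quantized Muon).** Let Assumptions 3.1 and 4.1–4.4 hold, with $q_G,q_W\le1$ and $\beta(1+q_M)<1$. Put $\mu=\beta q_M/(1-\beta(1+q_M))$. Then

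$$\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|h_t\|\le{}&\frac{\mathbb E[F(w_0)-F(w_T)]}{\eta T}+\frac{L\eta r}2+\frac{2\beta L\eta r}{1-\beta}+\frac{2\sigma\sqrt r}{\sqrt B}\Biggl(\frac1{T(1-\beta)}+\sqrt{\frac{1-\beta}{1+\beta}}\Biggr)\\
&+C_2(1+T\eta)(q_G+q_W+\mu),
\end{aligned}\tag{2}$$

where $C_2$ depends only on $\sigma,G,D,L,r$. The left side is $O(T^{-1/4})$ if $1-\beta=\Theta(T^{-1/2})$, $\eta=\Theta(T^{-3/4})$, $q_G,q_W=O(T^{-1/2})$ and

$$q_M\le\frac{1-\beta}{5\sqrt r}.\tag{3}$$

Inequality (2) is the bound of Tang et al., with 2 in place of 6 in the noise terms. They call $C_2$ absolute, but in their proof it depends on the same five quantities.

For any $q_M=O(T^{-1/2})$, one can choose $1-\beta=\Theta(T^{-1/2})$ so that (3) holds. Their precision requirement therefore stands. They state the rate without (3), using the estimate $\mu=O(T^{-1/2})$. However, $\mu$ does not tend to zero when $q_M$ and $1-\beta$ have the same order. Appendix C.2 shows that $\beta(1+q_M)<1$ alone does not give the rate.

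## 5 Conclusion and Limitations

The guarantee for quantized Adam follows from a recursion for its direction, a quadratic inequality and one weighted sum. Rounding adds little work, because relative errors in the states only perturb a multiplier.

**Limitations and Future Directions.** We keep the restrictions of the original model: exact master weights, no underflow, global smoothness and, for Adam, bounded stochastic gradients. The mantissa length must still grow like $\log T$. We do not claim that the precision requirements of Corollary A.3 are optimal.

## Appendix: Proof Dependency Graph

$$\text{Lemmas A.1 and A.2}\ \longrightarrow\ \text{inequality (8)}\ \longrightarrow\ \text{Theorem 4.5 and Corollary A.3.}$$

Sections A.1–A.4 contain the whole proof of Theorem 4.5. Appendix B is independent of them.

## A Proof of Theorem 4.5

### A.1 Preliminaries

Define, entrywise,

$$s_t=\sqrt{\epsilon+v_t},\qquad c_t=\sqrt{\epsilon+\beta_2v_{t-1}^Q},\qquad x_t=\frac{g_t}{s_t},\qquad u_t=\frac{m_t}{s_t},\qquad \delta_t=\mathbb E_tg_t-h_t .$$

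Note that $u_0=0$ and that $c_t$ is known before batch $t$ is drawn. Since $s_t^2=c_t^2+g_t^2$,

$$c_t/s_t=\sqrt{1-x_t^2}\in[1-x_t^2,\,1].\tag{4}$$

The assumptions give $|h_t|\le R$ and $|g_t|\le\bar R-\sqrt\epsilon$, so $g_t^2\le\bar R^2-\epsilon$. Put $\kappa_t=(1+q_V)^{t/2}$. Iterating $v_t\le\beta_2(1+q_V)v_{t-1}+g_t^2$ gives $v_t\le\kappa_t^2\Omega_t^2(\bar R^2-\epsilon)$. As $\kappa_t\Omega_t\ge1$,

$$c_t\le s_t\le S_t:=\bar R\,\Omega_t\kappa_t.\tag{5}$$

Each entry of $\mathbb E_tg_t$ is within $q_GR$ of the same entry of $\nabla F(w_{t-1}^Q)$. By smoothness,

$$|\delta_{t,i}|\le q_GR+Lq_W\|w_{t-1}\|.\tag{6}$$

Both lemmas concern one fixed coordinate. Note that $\beta_1\le\rho<1$.

**Lemma A.1 (Momentum).** Almost surely:

1. $|u_t-\beta_1u_{t-1}-x_t|\le(\rho-\beta_1+x_t^2)\,|u_{t-1}|$;
2. $|u_t|\le U$;
3. $\sum_{t=1}^Tx_t^2\le\Lambda$ and $\sum_{t=1}^Tu_t^2\le\Lambda/(1-\rho)^2$.

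**Lemma A.2 (Correlation).**
$$\frac{h_t^2}{S_t}\le h_t\,\mathbb E_tx_t+2\bar R\,\mathbb E_tx_t^2+|\delta_t|\bigl(\Omega_t^{-1}+\mathbb E_t|x_t|\bigr).$$

### A.2 Detailed Proof

**Step 1: One iteration.** Let $A_t=\mathbb E\langle h_t,u_t\rangle$ and $A_0=0$. Every step size is at most $\bar\eta:=\alpha\eta\Omega$, so smoothness gives

$$\mathbb E\langle h_t,u_{t-1}\rangle\ge A_{t-1}-L\bar\eta\,\mathbb E\|u_{t-1}\|^2 .$$

Sum Lemma A.2 over the coordinates. In $\langle h_t,x_t\rangle$, replace $x_t$ by $u_t-\beta_1u_{t-1}$ using parts 1 and 2 of Lemma A.1. Since $2\bar R+RU\le3U\bar R$, we get

$$\frac{\mathbb E\|h_t\|^2}{S_t}\le A_t-\beta_1A_{t-1}+\mathbb E\Bigl[3U\bar R\|x_t\|^2+\beta_1L\bar\eta\|u_{t-1}\|^2+\mathcal E_t\Bigr],\tag{7}$$

where

$$\mathcal E_t=\sum_i\Bigl(|\delta_{t,i}|\bigl(\Omega_t^{-1}+|x_{t,i}|\bigr)+R(\rho-\beta_1)|u_{t-1,i}|\Bigr).$$

**Step 2: Summation.** Let $\gamma_t=\sum_{k=t}^T\beta_1^{k-t}\eta_k$, with $\gamma_{T+1}=0$, and let $p_t=1-\beta_1^{T-t+1}$. Then $\gamma_t-\beta_1\gamma_{t+1}=\eta_t$ and $\eta\Omega_tp_t\le\gamma_t\le\eta\Omega$. Summing the descent inequality $F(w_t)\le F(w_{t-1})-\eta_t\langle h_t,u_t\rangle+\frac L2\eta_t^2\|u_t\|^2$ gives

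$$\sum_{t=1}^T\gamma_t(A_t-\beta_1A_{t-1})=\sum_{t=1}^T\eta_tA_t\le\Delta+\frac{L\bar\eta^2}2\sum_{t=1}^T\mathbb E\|u_t\|^2 .$$

Multiply (7) by $\gamma_t$, sum over $t$, and apply part 3 of Lemma A.1. As $\alpha^2+2\alpha\beta_1=1-\beta_1^2$,

$$\frac\eta{\bar R}\sum_{t=1}^T\frac{p_t}{\kappa_t}\,\mathbb E\|h_t\|^2\le\Delta+d\Lambda\Bigl(3U\bar R\eta\Omega+\frac{L\eta^2\Omega^2(1-\beta_1^2)}{2(1-\rho)^2}\Bigr)+\eta\Omega\sum_{t=1}^T\mathbb E\,\mathcal E_t .$$

We have $\sum_tp_t\ge T-\beta_1/\alpha\ge T/2$, so $\mathbb P(\tau=t-1)\le2p_t/T$. Therefore

$$\mathbb E\frac{\|\nabla F(w_\tau)\|^2}{\kappa_{\tau+1}}\le\frac{2\bar R\Delta}{\eta T}+\frac{d\Lambda}T\Bigl(6U\bar R^2\Omega+\frac{\eta L\bar R\Omega^2(1-\beta_1^2)}{(1-\rho)^2}\Bigr)+\frac{2\bar R\Omega}T\sum_{t=1}^T\mathbb E\,\mathcal E_t.\tag{8}$$

**Step 3: Rounding errors.** Since $\kappa_t^{-1}\ge(1-q_V)^t$ and $\|h_t\|^2\le dR^2$, deleting $\kappa_{\tau+1}$ from (8) costs at most $2dR^2\nu$. In $\mathcal E_t$, use (6), the bounds $\Omega_t^{-1}+|x_{t,i}|\le2$ and $|u_{t-1,i}|\le U$, and

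$$\|w_{t-1}\|\le D+(t-1)\bar\eta U\sqrt d,\qquad \rho-\beta_1=\frac{\beta_1}{\sqrt b}\bigl(q_M+1-\sqrt b\bigr)\le\frac{\beta_1q_M}{\sqrt b}+\frac\Lambda{2T}.$$

The last inequality uses $\beta_1\le\sqrt b$ and $1-\sqrt b\le-\frac12\ln b$. We obtain

$$\mathbb E\|\nabla F(w_\tau)\|^2\le\frac{2\bar R\Delta}{\eta T}+\frac{C'\Lambda}T+2d\bar RR\,\Omega U\frac{\beta_1q_M}{\sqrt b}+2dR^2\nu+Q_{GW},\tag{9}$$

where

$$C'=7dU\bar R^2\Omega+\frac{d\eta L\bar R\Omega^2(\alpha^2+2\alpha\beta_1)}{(1-\rho)^2}.$$

This completes the analysis of the algorithm. It remains to compare constants.

**Step 4: From (9) to (1).** From $\beta_1<\beta_2$, $b<1$ and $\beta_1\le\rho<1$ we get

$$\alpha\Omega^2\ge1,\qquad 1-\beta_1^2/b\le2\alpha,\qquad \alpha U^2\ge\frac1{1+\rho}\ge\frac12 .$$

Together with $\sqrt{1+\rho^2}\ge(1+\rho)/\sqrt2$, these give

$$Q_V\ge2dR^2\nu,\qquad Q_M\ge2\sqrt2\,d\bar RR\,\Omega U\frac{\beta_1q_M}{\sqrt b}\ge2dR^2\,\frac{\beta_1q_M}\alpha .$$

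Also $R>\sqrt\epsilon$. So every term of (9), except possibly $C'\Lambda/T$, is at most its counterpart in (1).

If $\beta_1q_M\ge\alpha/2$, then $Q_M\ge dR^2$ and (1) holds trivially. Otherwise $1-\rho^2\ge1-a\ge\alpha/2$, so $U\le2/\alpha$ and $1-\rho\ge\alpha/4$. Using $2\eta L\bar R\Omega^2\le4\eta^2L^2\Omega^3+\bar R^2\Omega/4$, we find

$$C'\le\frac{(14+4)\,d\bar R^2\Omega}\alpha+\frac{d\eta L\bar R\Omega^2\alpha^2+4d\eta^2L^2\Omega^3\alpha\beta_1}{(1-\rho)^2}\le C .$$

The last step uses $1-\beta_1/\beta_2\le\alpha$ and $(1-\rho)^2\ge(1-a)(1-a/b)$. The latter is equivalent to $2\rho\le a+a/b$, which is the AM–GM inequality. This proves (1).

**Step 5: The rate.** Under the stated schedule, $a\to\beta_1$, $b\to1$, $\Omega=\Theta(\sqrt T)$, $\Lambda=O(\log T)$ and $\nu\le Tq_V$. Hence

$$C=O(\sqrt T),\quad Q_M=O(\sqrt T\,q_M),\quad Q_V=O(T^{3/2}q_V),\quad Q_{GW}=O(\sqrt T\,q_G+T^{3/2}q_W).$$

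The three $Q$ terms are $O(T^{-1/2})$, and the right side of (1) is $O(T^{-1/2}\log T)$. Jensen's inequality finishes the proof. ∎

### A.3 Proof of Lemma A.1

Write $m_{t-1}^Q=(1+\theta)m_{t-1}$ with $|\theta|\le q_M$. Since $b\,s_{t-1}^2\le c_t^2\le(1+q_V)s_{t-1}^2\le s_{t-1}^2/b$, we may also write $s_{t-1}/c_t=1+\theta'$ with $|\theta'|\le b^{-1/2}-1$. Put $\lambda_t=\beta_1(1+\theta)(1+\theta')$. Expanding the product shows that $|\lambda_t-\beta_1|\le\rho-\beta_1$, so $|\lambda_t|\le\rho$. Dividing the momentum update by $s_t$ and using (4) gives

$$u_t=\lambda_t\sqrt{1-x_t^2}\;u_{t-1}+x_t.\tag{10}$$

Part 1 follows from (10) and (4). Cauchy–Schwarz in (10) gives $u_t^2\le\rho^2u_{t-1}^2+1$, and part 2 follows by induction.

Equation (10) also gives $|u_t|\le\rho|u_{t-1}|+|x_t|$. By the triangle inequality in $\mathbb R^T$,

$$(1-\rho)\Bigl(\sum_tu_t^2\Bigr)^{1/2}\le\Bigl(\sum_tx_t^2\Bigr)^{1/2}.$$

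Finally, let $z_0=0$ and $z_t=bz_{t-1}+g_t^2$. Then $z_t\le v_t$ and $z_T\le\bar R^2/(1-b)$. Since $y\le-\ln(1-y)$ for $y<1$,

$$x_t^2\le\frac{g_t^2}{\epsilon+z_t}\le\ln\frac{\epsilon+z_t}{\epsilon+bz_{t-1}}\le\ln\frac{\epsilon+z_t}{\epsilon+z_{t-1}}-\ln b .$$

Summing over $t$ gives $\sum_tx_t^2\le\Lambda$, which proves part 3. ∎

### A.4 Proof of Lemma A.2

Drop the index $t$ from the variables and put $y=\mathbb E_tx$. By (4), $|g-cx|=|g|(1-c/s)\le\bar Rx^2$. As $c$ is known before the batch is drawn,

$$|h-cy|\le|\delta|+\bar R\,\mathbb E_tx^2 .$$

By (5), $c(S-c)y^2\ge0$. Adding this quantity to $h^2-Shy$ and factoring gives

$$h^2-Shy\le(h-cy)\bigl(h-(S-c)y\bigr)\le\bigl(|\delta|+\bar R\,\mathbb E_tx^2\bigr)\bigl(R+S|y|\bigr).$$

Divide by $S$ and use $R/S+|y|\le\Omega_t^{-1}+\mathbb E_t|x|\le2$. ∎

### A.5 Weaker Precision Requirements

**Corollary A.3.** With the same $\beta_1,\beta_2,\eta$, the rate $\mathbb E\|\nabla F(w_\tau)\|=\tilde O(T^{-1/4})$ of Theorem 4.5 holds whenever $q_G,q_M=O(T^{-1/2})$ and $q_W,q_V=O(1/T)$.

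*Proof.* Now $\kappa_T$ and $\bar\eta$ are $O(1)$, while $\Lambda=\Theta(\log T)$ and $\rho-\beta_1=O(T^{-1/2})$. By Cauchy–Schwarz and part 3 of Lemma A.1, both $\sum_t|x_{t,i}|$ and $\sum_t|u_{t,i}|$ are $O(\sqrt{T\Lambda})$, with deterministic constants. Hence $\|w_t\|=O(\sqrt{T\Lambda})$, and (6) gives $|\delta_{t,i}|=O(\sqrt{\Lambda/T})$. Also $\Omega_t^2\ge t\beta_2^T$, so $\sum_t\Omega_t^{-1}=O(\sqrt T)$. Thus $\sum_t\mathcal E_t=O(\Lambda)$, and (8) gives $\mathbb E\|\nabla F(w_\tau)\|^2=O(T^{-1/2}\log T)$. ∎

## B Proof of Theorem 4.6

### B.1 Preliminaries

For a sequence of random matrices, write $[z]=\frac1T\sum_{t=1}^T\mathbb E\|z_t\|$. The symbol $\lesssim$ hides factors depending only on $\sigma,G,D,L,r$. Since $\|o_t\|\le\sqrt r$, we have $\|w_t\|,\|h_t\|\lesssim1+T\eta$.

Split $g_t=h_t+N_t+\zeta_t$, where

$$N_t=\frac1B\sum_{j=1}^B\nabla f(w_{t-1}^Q;\xi_{t,j})-\nabla F(w_{t-1}^Q).$$

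The $N_t$ are martingale differences with $\mathbb E\|N_t\|^2\le\sigma^2/B$. The remainder comes from rounding and satisfies

$$\mathbb E_t\|\zeta_t\|\le q_G(\sigma+\|h_t\|)+(1+q_G)Lq_W\|w_{t-1}\|.$$

Thus $\zeta:=\max_t\mathbb E\|\zeta_t\|\lesssim(q_G+q_W)(1+T\eta)$.

### B.2 Detailed Proof

Let $e_t=m_t-h_t$. The inner product $\langle m_t,o_t\rangle$ is the sum of the singular values of $m_t$, so it is at least $\|m_t\|$. Hence $\langle h_t,o_t\rangle\ge\|h_t\|-2\sqrt r\|e_t\|$, and the descent inequality gives

$$[h]\le\frac{\mathbb E[F(w_0)-F(w_T)]}{\eta T}+\frac{L\eta r}2+2\sqrt r\,[e].\tag{11}$$

We have $e_1=N_1+\zeta_1$ and, for $t\ge2$,

$$e_t=\beta e_{t-1}+(1-\beta)(N_t+\zeta_t)+\beta(h_{t-1}-h_t)+\beta(m_{t-1}^Q-m_{t-1}).$$

Unroll this recursion. By orthogonality of martingale differences, the noise contributes at most $\frac\sigma{\sqrt B}\bigl(\beta^{t-1}+\sqrt{(1-\beta)/(1+\beta)}\bigr)$ to $\mathbb E\|e_t\|$. Bound the other terms by the triangle inequality and average over $t$. With $\ell=\sum_{k=0}^{T-1}\beta^k$, this gives

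$$[e]\le K+\frac{\beta q_M}{1-\beta}[m],\qquad K:=\frac\sigma{\sqrt B}\Biggl(\frac\ell T+\sqrt{\frac{1-\beta}{1+\beta}}\Biggr)+\zeta+\beta\ell L\eta\sqrt r .$$

All these quantities are finite, and $[m]\le[e]+[h]$. Solving for $[e]$ yields

$$[e]\le K+\mu\,(K+[h]).\tag{12}$$

In the first $K$, use $\ell\le1/(1-\beta)$. In the second, use $\ell\le T$, which gives $K+[h]\lesssim1+T\eta$. Substituting into (11) proves (2).

Under (3) we have $2\sqrt r\,\mu\le1/2$. So after substituting (12) into (11), the term in $[h]$ can be moved to the left:

$$[h]\le\frac{2\Delta}{\eta T}+L\eta r+5\sqrt r\,K .$$

With the stated schedule, each term is $O(T^{-1/4})$. ∎

## C Additional Details

Neither example below is used in the proofs above.

### C.1 The extra factor of $\eta$

Take $F(w)=\sqrt{1+(w-1)^2}$ on $\mathbb R$, with no noise, $w_0=0$, $\eta=T^{-1/2}$ and $\beta_2=1-1/T$. Round only the weights, by $w^Q=\frac32w$.

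Replacing $F$ by $kF(\cdot/k)$ and $(\eta,D)$ by $(k\eta,kD)$ changes neither side of (1), but would multiply an extra factor $\eta$ by $k$. Letting $k\to0$ and $D\to0$, the misprinted bound would therefore imply (1) without $Q_{GW}$. This would give $\mathbb EF'(w_\tau)^2\to0$.

But the iterates are those of exact Adam on $\frac23F(\frac32w)$, so Theorem 4.5 gives $\mathbb EF'(\frac32w_\tau)^2\to0$. These two limits are incompatible, because $F'(w)^2+F'(\frac32w)^2$ is bounded away from zero.

### C.2 Condition (3) cannot simply be dropped

Let $T$ be large, $1-\beta=T^{-1/2}$, $\eta=T^{-3/4}$ and $\beta q=0.95(1-\beta)$. Then $q=O(T^{-1/2})$ and $\beta(1+q)<1$. Round all quantities by $\mathcal Q(z)=(1-q)z$ for $z<-3/2$ and $\mathcal Q(z)=(1+q)z$ otherwise. This is not a hardware rounding rule, but it satisfies Assumption 3.1. Put

$$H=\begin{pmatrix}0.45&0.2\\-3.9&-0.05\end{pmatrix},\qquad M=\begin{pmatrix}9&4\\-2&-1\end{pmatrix},\qquad P=\frac1{\sqrt{26}}\begin{pmatrix}5&1\\1&-5\end{pmatrix}.$$

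The matrix $P$ is orthogonal and $P^\top M$ is symmetric positive definite, so $P$ is the polar factor of $M$. Also $\langle H,P\rangle=-1.2/\sqrt{26}<0$.

Run Muon without noise from $w_0=0$ on $F(w)=\phi(\langle H,w\rangle)$, where $\phi'(z)=\min\{1,z+2\}$. This $F$ has a Lipschitz gradient and is bounded below. As long as $\langle H,w_{t-1}^Q\rangle\ge-1$, we have $g_t=\mathcal Q(H)$. Each entry of $m_t$ then moves monotonically toward its fixed point without crossing $-3/2$. The fixed point is the corresponding entry of $\mathcal Q(H)$, divided by $1.95$ for the lower left entry and by $0.05$ for the others. Hence

$$m_t=M+O\bigl(q+e^{-t/(20\sqrt T)}\bigr).$$

The polar factor is continuous at the invertible matrix $M$. So after the first $O(\sqrt T)$ steps, $\langle H,o_t\rangle<0$ and $\langle H,w_t\rangle$ increases. It follows that $\langle H,w_t\rangle\ge-O(T^{-1/4})$. Moreover $\|w_t^Q-w_t\|\le\sqrt2\,qT\eta=O(T^{-1/4})$, so the condition $\langle H,w_t^Q\rangle\ge-1$ persists by induction. Therefore $\nabla F(w_t)=H$ for all $t\le T$, and the average gradient norm does not tend to zero.
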